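# On the Advantage of Early Momentum over Every Step-Size Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramezani-Kebrya et al. (2024) proposed SGD with early momentum (SGDEM), which switches heavy-ball momentum off partway through training. In their experiments it beat both tuned SGD and tuned SGD with constant momentum (SGDM). We determine how large this advantage can be when the baselines may use any constant momentum and any sequence of step-sizes.

We first construct a bounded, smooth and Lipschitz loss on which SGDEM reaches true risk $0.005$ in $T$ steps, for a whole range of ordinary hyperparameters. On this loss, SGD and SGDM have true risk at least $0.99$ for $e^{\Omega(T)}$ steps, even if their step-sizes are chosen in hindsight. We then show that this is optimal: on every smooth Lipschitz loss, SGDM can match such runs in $e^{O(T)}$ steps. If the guarantee of SGDEM survives a fixed relative perturbation of its dynamics, then $O(T^2)$ steps suffice.

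Finally, we give a strongly convex quadratic on which SGDEM reaches excess risk $\epsilon$ in $T$ steps, while SGDM needs $\Omega(T\log(1/\epsilon))$ steps and SGD needs $\Omega(T\log^2(1/\epsilon))$. A convex variant shows that the $O(T^2)$ bound is also tight.

**Keywords:** early momentum, heavy-ball momentum, step-size schedules, true risk, lower bounds

## 1 Introduction

Heavy-ball momentum (Polyak, 1964) is usually held constant during training, while the step-size follows a carefully tuned schedule. Ramezani-Kebrya et al. (2024) instead apply momentum for the first $t_d$ steps and then remove it. They prove stability and convergence bounds for this method, and report that it attains a smaller test error than SGD and SGDM after all three are tuned. Their theorems do not establish that comparison. Their lower bounds for SGDM concern uniform stability, which is only sufficient for generalization.

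There is a natural reason to doubt that the advantage is real. With step-size $\alpha$ and momentum $\mu$, each gradient eventually moves the parameter by $\alpha/(1-\mu)$ times its length. Removing the momentum therefore acts like a drop in the step-size, and a baseline with a better schedule might do equally well.

In this work, we compare SGDEM with all such baselines at once. We show that a step-size schedule can always replace the switch, and we find the worst-case cost of doing so.

### 1.1 Main Contributions

In Section 3.1, we prove an exponential separation on a bounded, smooth and Lipschitz loss. SGDEM succeeds in $O(k)$ steps for every $\alpha\in[1/2,1]$, $\mu_d\in[1/2,0.99]$ and $t_d\in[k,2k]$. Every constant-momentum run fails for $1.01^k$ steps. The lower bound holds for each individual run, so it covers line searches and all other adaptive choices of a scalar step-size.

In Section 3.2, we show that SGDM can imitate any momentum schedule. Two consequences follow. With unlimited iterations, early momentum has no advantage in true risk, generalization error or uniform stability. With limited iterations, the exponential separation cannot be improved beyond the constant in the exponent.

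The example of Section 3.1 is engineered and needs high-precision arithmetic. In Section 4, we show that a separation already occurs for a quadratic loss with additive noise. It grows from a logarithmic factor at polynomial accuracy to a factor of order $T$ at exponential accuracy. The main tool is a limit on how fast constant momentum can contract, valid for arbitrarily large step-sizes.

### 1.2 Related Work

Hardt et al. (2016) bounded the generalization error of SGD through stability and asked about the effect of momentum. Attia and Koren (2021) showed that Nesterov's method is exponentially unstable. Lei et al. (2026) proved on-average stability of SGDM on smooth convex losses for every momentum below one.

Lowering the momentum late in training was recommended by Sutskever et al. (2013) and studied empirically by Chen et al. (2022). For small step-sizes, SGDM behaves like rescaled SGD (Yuan et al., 2016; Wang et al., 2024). On noiseless quadratics, large step-sizes can replace momentum (Young, 1953; Agarwal et al., 2021), so a convincing lower bound must allow them.

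The closest separations compare momentum with its absence. Jelassi and Li (2022) give a problem on which momentum improves the generalization of gradient descent. Ferbach et al. (2025) and Bordelon and Mori (2026) find that time-varying momentum improves on the scaling laws of SGD in random feature models. Ma and Zhang (2026) prove a lower bound for arbitrary heavy-ball schedules, with an objective that depends on the schedule. We know of no earlier result that separates a momentum schedule, on one problem, from every constant momentum combined with every step-size schedule.

We borrow three tools. Lemma 1 is the iterate-averaging form of momentum (Defazio, 2020; Sebbouh et al., 2021). Storing information about a run in spare coordinates is a familiar device (Abbe et al., 2021; Amir et al., 2021). The identity used in Lemma 10 is the Christoffel–Darboux formula (Szegő, 1939).

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max\{s,0\}$. The constants $c$ and $C$, and those hidden in $O(\cdot)$, are absolute unless stated otherwise.

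## 2 Problem and Assumptions

The training set $\mathcal S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mathcal D$. For a loss $\ell$, the true and empirical risks are
$$R(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w;z),\qquad R_{\mathcal S}(w)=\frac1n\sum_{i=1}^n\ell(w;z_i).$$
The excess risk is $R(w)-\inf R$. The generalization error of an algorithm is the expectation of $R-R_{\mathcal S}$ at its output. Its uniform stability is the largest change in its expected loss on any example when one training example is replaced.

### 2.1 SGDM and SGDEM

A run of $N$ steps starts from $w_{-1}=w_0=0$ and outputs $w_N$, where
$$w_{t+1}=w_t+\mu_t(w_t-w_{t-1})-\alpha_tg_t,\qquad g_t=\nabla\ell(w_t;z_{i_t}).\tag{2.1}$$
Here $\alpha_t\ge0$, $\mu_t\in[0,1]$, and the indices $i_t$ are independent and uniform.

- In **SGDM**, $\mu_t=\mu$ is constant and the $\alpha_t$ are arbitrary. The case $\mu=0$ is **SGD**.
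- In **SGDEM**, $\mu_t=\mu_d$ for $t<t_d$ and $\mu_t=0$ afterwards. In our examples it uses a constant step-size $\alpha$.

Define the *memory* $M_t$, the *weight* $c_t$ and the *rate* $\rho_t$ of step $t$ by
$$M_{N-1}=1,\qquad M_t=1+\mu_{t+1}M_{t+1},\qquad c_t=\alpha_tM_t,\qquad\rho_t=1/M_t.$$

**Lemma 1.** *There is a sequence $p_t$ with $p_0=0$ and $p_N=w_N$ such that*
$$p_{t+1}=p_t-c_tg_t,\qquad w_{t+1}=w_t+\rho_t(p_{t+1}-w_t).\tag{2.2}$$

**Proof.** Set $p_{t+1}=w_t+M_t(w_{t+1}-w_t)$. Then $p_1=-c_0g_0$. For $t\ge1$, (2.1) gives
$$p_{t+1}-p_t=(1+\mu_tM_t-M_{t-1})(w_t-w_{t-1})-c_tg_t=-c_tg_t.\qquad\blacksquare$$

The *lag* $d_t=p_t-w_t$ therefore satisfies
$$w_{t+1}-w_t=\rho_t(d_t-c_tg_t),\qquad d_{t+1}=(1-\rho_t)(d_t-c_tg_t).\tag{2.3}$$

For SGDEM, $M_t=1+\mu_d+\dots+\mu_d^{t_d-1-t}$ when $t<t_d$, and $M_t=1$ afterwards. These values do not depend on the horizon $N\ge t_d$.

For SGDM, $M_t=1+\mu+\dots+\mu^{N-1-t}\le N$. Since $1-\rho_t=\mu M_{t+1}/M_t$,
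$$\prod_{s\le t<s'}(1-\rho_t)=\mu^{s'-s}\,\frac{M_{s'}}{M_s}\qquad(s\le s'\le N-1).\tag{2.4}$$

### 2.2 Assumptions on Loss Function

**Assumption 1.** For every $z$, the function $\ell(\cdot;z)$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient on the whole parameter space.

## 3 Smooth Lipschitz Loss

### 3.1 An Exponential Lower Bound for SGD and SGDM

Our example has a coordinate $q$ that slides down a constant slope, and coordinates $v$ that record where along the slope gradients were applied. A further coordinate $r$ is released only if the record resembles that of an SGDEM run. The true risk is small only after $r$ has moved.

Constant momentum finds it hard to produce such a record. The values $1-\rho_1$ and $1-\rho_2$ of SGDEM are distinct but exponentially close. SGDM must approximate each by an integer power of $\mu$, which forces $\mu$ to be exponentially close to one.

Call an SGDEM run *admissible* if $\alpha\in[1/2,1]$, $\mu_d\in[1/2,0.99]$ and $k\le t_d\le2k$. We call the negative of a partial derivative the *force* on that coordinate.

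**Example 1.** Let $k$ be large, and set $B=200k+10$, $\xi=16^{-k}$ and $\delta=\xi^3$. Choose smooth functions on $\mathbb R$, with first and second derivatives bounded by absolute constants, as follows:

- $H$ is nonincreasing, with $H'=-1$ on $[0,B+2]$ and $H'=0$ outside $[-1,B+3]$.
- $\zeta$ is nondecreasing, with $|\zeta|\le2$ and $\zeta(s)=s$ on $[-1,1]$.
- $G$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $U$ is nonincreasing with values in $[0,2]$. It has $U(0)=1$, $U'(0)=-1$ and $U=0$ on $[2,\infty)$.
- $\omega\ge0$ is supported in $[0,1/5]$, and its translates by multiples of $1/10$ sum to one.

Let $\varphi_1,\dots,\varphi_J$ be the functions $\omega(q-b)(q-b)^e$, where $e\in\{0,1,2\}$ and $b\in[-1,B-1]$ is a multiple of $1/10$. They are nonnegative and vanish for $q\ge B$. There are $J=O(k)$ of them, and each point lies in $O(1)$ of their supports. For $v\in\mathbb R^J$, define
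$$F_0(q,v)=H(q)-\delta\sum_j\zeta(v_j)\varphi_j(q).$$
For $q\ge0$ all forces are nonnegative, so every coordinate is nondecreasing along every run on $F_0$. The force on $q$ is $1+O(\delta)$ on $[0,B+2]$.

An admissible run on $F_0$ advances $q$ by at least $0.45$ per step until $q>B$. Its weights are at most $100$, so
$$q_{t_d}\le(1+O(\delta))\,200k<B-3.\tag{3.1}$$
Let $\mathcal V$ be the set of values of $v$ at the first time that $q>B$, over all admissible runs. The entries of these vectors are $O(k\delta)$.

Convolve the indicator of the $(\delta^2/2)$-neighborhood of $\mathcal V$ with a product mollifier supported in a cube of half-side $\delta^2/(2\sqrt J)$. This gives a smooth function $\chi:\mathbb R^J\to[0,1]$ that equals $1$ on $\mathcal V$ and vanishes at distance more than $\delta^2$ from it. Its first two derivatives have norm $O(1/\kappa)$, where $\kappa=\delta^4/J^2$. Set
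$$F(q,v,r)=F_0(q,v)-\kappa\,G(q-B)\,\chi(v)\,\zeta(r)-\int_0^r\big(\min\{s,2k-s\}\big)_+\,ds.$$

Finally, let $\mathcal D$ be uniform on $\{1,\dots,100n\}$. Write $w=(w',u)$, with $(q,v,r)=20k\,w'$ and $u\in\mathbb R^{100n}$. The loss is
$$\ell(w;z)=\frac{F(q,v,r)-\inf F}{400k^2}+\big(1-G(r/k)\big)\,U(u_z).$$

**Theorem 2.** *For all large $k$ and all $n$, the loss in Example 1 takes values in $[0,3]$ and satisfies Assumption 1 with absolute constants $L$ and $\beta$. For every dataset and every sequence of indices:*

*(a) Every admissible SGDEM run has $R(w_T)\le0.005$ and $R_{\mathcal S}(w_T)\le0.005$ for all $T\ge Ck$.*

*(b) Every SGDM run, with any $\mu\in[0,1]$ and any $\alpha_t\ge0$, has $R(w_t)\ge0.99$ for all $t\le1.01^k$.*

The main step is the following lemma.

**Lemma 3.** *Let $k$ be large. If an SGDM run of $N$ steps on $F_0$ ends with $\chi(v_N)>0$, then $N>1.01^k$.*

**Proof.** Suppose that $N\le1.01^k$. Some admissible run has its record within $2\delta^2$ of $v_N$. We denote the quantities of that run by hats, and call its positions $\hat q_s$ the *marks*. In both runs the entries of $v$ stay in $[0,1]$, where $\zeta'=1$. Lemma 1 then gives
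$$\Big|\sum_{t<N}c_t\varphi_j(q_t)-\sum_s\hat c_s\varphi_j(\hat q_s)\Big|\le2\delta\qquad\text{for all }j.\tag{3.2}$$
Let $\nu$ be the measure that places mass $c_t$ at $q_t$ for each $t<N$.

*Step 1: $\nu$ is concentrated near the marks.* The marks are at least $0.45$ apart, so each interval $[b,b+1/5]$ contains at most one of them. If it contains none, (3.2) gives $\int\omega(q-b)\,d\nu\le2\delta$.

Suppose instead that it contains the mark $a$. The function $\omega(q-b)(q-a)^2$ vanishes at every mark and is a combination of three of the $\varphi_j$ with bounded coefficients. Its integral against $\nu$ is therefore $O(\delta)$, and so
$$\int_{|q-a|>\xi}\omega(q-b)\,d\nu=O(\delta/\xi^2)=O(\xi).$$
Let $X$ be the set of points of $[0,B-1]$ farther than $\xi$ from every mark. Summing over $b$ gives
$$\nu(X)=O(k\xi).\tag{3.3}$$

For $s\le t_d$, put $I_s=[\hat q_s-\xi,\hat q_s+\xi]$. Consider the sum of the $O(1)$ bumps $\omega(\cdot-b)$ whose supports meet $I_s$. It equals one on $I_s$ and vanishes at the other marks. By (3.1), the rest of its support in $[0,\infty)$ lies in $X$. Applying (3.2) and (3.3) to this sum, we obtain
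$$\nu(I_s)=\hat c_s+O(k\xi).\tag{3.4}$$

*Step 2: the rates agree.* From now on, $p_t$ and $d_t$ refer to the coordinate $q$. Since $\hat c_s\ge1/2$, the run visits $I_s$ before time $N$. Let $\tau_s$ be the time of its first visit. By (3.3) and (3.4), the total weight before $\tau_s$ is $\sum_{i<s}\hat c_i+O(k^2\xi)$. The force on $q$ is $1+O(\delta)$ in both runs, so $p_{\tau_s}=\hat p_s+O(k^2\xi)$. Hence
$$d_{\tau_s}=\hat d_s+O(k^2\xi)\qquad(s\le t_d).\tag{3.5}$$
For $s=1,2,3$, (2.3) gives $\hat d_s\ge(1-O(\delta))\,\alpha(\hat M_{s-1}-1)\ge1/5$. Thus $d_{\tau_s}\ge1/6$ for these $s$.

Let $s\in\{1,2\}$. Step $\tau_s$ advances $q$ by at least $1/(6N)>2\xi$, so the run visits $I_s$ only once. It follows that $c_{\tau_s}=\hat c_s+O(k\xi)$, and that the iterates strictly between $\tau_s$ and $\tau_{s+1}$ lie in $X$. Write $\theta_s=1-\hat\rho_s$. By (2.3),
$$d_{\tau_{s+1}}=(d_{\tau_s}+c_{\tau_s})\prod_{\tau_s\le t<\tau_{s+1}}(1-\rho_t)+O(k\xi),\qquad \hat d_{s+1}=(\hat d_s+\hat c_s)\,\theta_s+O(\delta).$$
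Comparing these through (3.5) yields
$$\prod_{\tau_s\le t<\tau_{s+1}}(1-\rho_t)=\theta_s+O(k^2\xi)\qquad(s=1,2).\tag{3.6}$$

*Step 3: these products are nearly powers of $\mu$.* Here we use the switch. Since $\hat M_{t_d-1}=1$, we have $\hat d_{t_d}=0$. Put $\tau_*=\tau_{t_d}<N$. All forces are nonnegative, so (2.3), (2.4) and (3.5) give
$$O(k^2\xi)=d_{\tau_*}\ge d_{\tau_3}\,\mu^{\tau_*-\tau_3}\frac{M_{\tau_*}}{M_{\tau_3}}\ge\frac{\mu^{N-\tau_3}}{6N}.$$
Thus $\mu^{N-\tau_3}=O(Nk^2\xi)=o(4^{-k})$, and in particular $\mu<1$. Since $M_t=(1-\mu^{N-t})/(1-\mu)$, we get $M_{\tau_{s+1}}/M_{\tau_s}=1+o(4^{-k})$ for $s=1,2$. With $h_s=\tau_{s+1}-\tau_s$, (2.4) and (3.6) become
$$\mu^{h_s}=\theta_s+o(4^{-k})\qquad(s=1,2).\tag{3.7}$$

*Step 4: integrality.* Let $\Delta=\theta_1-\theta_2=\mu_d^{t_d-2}/(\hat M_1\hat M_2)$. Admissibility gives
$$10^{-4}\,4^{-k}\le\Delta\le0.99^{k-2},\qquad 1/3\le\theta_1\le0.99.$$
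By (3.7), $0<\mu^{h_1}-\mu^{h_2}\le2\Delta$ and $1/4\le\mu^{h_1}\le0.995$. Since $h_1$ and $h_2$ are integers, $h_2\ge h_1+1$. Therefore $\mu^{h_1}(1-\mu)\le2\Delta$, which gives $1-\mu\le8\Delta$. Consequently,
$$0.005\le1-\mu^{h_1}\le h_1(1-\mu)\le8N\cdot0.99^{k-2}.$$
Since $1.01\cdot0.99<1$, this is impossible for large $k$. $\blacksquare$

**Proof of Theorem 2.** The function $F$ has range at most $2k^2$. Its gradient has norm $O(k)$ and is $O(1)$-Lipschitz. The stated bounds on $\ell$ follow by rescaling.

In the coordinates $(q,v,r)$, the update (2.1) is the same update on $F$, with one additional force on $r$ from the second term of $\ell$. That force is nonnegative and vanishes at $r=0$.

Let $N$ be the first time at which $G(q_N-B)\chi(v_N)>0$, possibly infinite. Since $\zeta(0)=0$, induction shows that for $t\le N$ we have $r_t=0$, while $(q_t,v_t)$ follows the run on $F_0$.

For (b), Lemma 3 gives $N>1.01^k$. The coordinate $u_z$ stays at zero for every $z\notin\mathcal S$. As long as $r=0$, each such example has loss at least one, and these examples have probability at least $0.99$.

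For (a), consider the first time that $q>B$, which is $O(k)$. By (3.1) the momentum is already off, and $v\in\mathcal V$. There $\chi=1$, $\nabla\chi=0$ and every $\varphi_j(q)$ vanishes, so $v$ never moves again. All forces on $q$ and $r$ remain nonnegative.

Within two more steps $q\ge B+1$, and one step later $r\ge\kappa/2$. While $r\le k$, each step then multiplies $r$ by at least $3/2$. After $O(\log(k/\kappa))=O(k)$ further steps we have $r\ge k$, and this persists. From then on, $\ell(w;z)\le2k^2/(400k^2)=0.005$ for every $z$. $\blacksquare$

**Remark.** The baselines have no difficulty fitting the data. Within the time range of (b), SGD or SGDM with $\alpha_t=2$ has $R_{\mathcal S}\le0.005$ as soon as every training example has been drawn. Their failure is one of generalization.

### 3.2 A Matching Upper Bound

A step with $\alpha_t=0$ lets the velocity decay without adding a gradient. By inserting such steps, SGDM can imitate a smaller momentum.

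**Definition 4.** Let $\eta\in(0,1)$. An *$\eta$-perturbation* of a schedule is the recursion (2.2) with the same weights $c_t$, and with fixed rates $\tilde\rho_t\in[(1-\eta)\rho_t,\rho_t]$.

**Theorem 5.** *Fix any schedule $(\alpha_t,\mu_t)_{t<T}$, and let $m=\max_tM_t\le T$. For every $\eta\in(0,1)$, there is an SGDM schedule of length at most*
$$T+\frac{mT}{\eta}\log\frac1\eta$$
*whose output has the same law as that of an $\eta$-perturbation, for every loss and every dataset.*

**Proof.** Take $\rho=\eta/m$ and $\mu=1-\rho$. For SGDM with this momentum, the points
$$p_t=w_t+\frac\mu\rho(w_t-w_{t-1})\tag{3.8}$$
satisfy (2.2) with the constant rate $\rho$, and with weights equal to the step-sizes divided by $\rho$.

Replace step $t$ of the given schedule by a block of $h_t$ steps. The first has step-size $\rho c_t$, and the others have step-size zero. The block acts as a single step of (2.2) with weight $c_t$ and rate $1-\mu^{h_t}$, and it uses one fresh index.

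Let $h_t$ be the smallest integer with $1-\mu^{h_t}\ge(1-\eta)\rho_t$. Consecutive powers of $\mu$ differ by at most $\rho\le\eta\rho_t$, so $1-\mu^{h_t}\le\rho_t$. Minimality also gives $\mu^{h_t-1}>\eta$, and hence $h_t\le1+\rho^{-1}\log(1/\eta)$. $\blacksquare$

**Corollary 6.** *Let $W=\sum_{t<T}c_t$. Under Assumption 1, the expected true risk, generalization error and uniform stability of the SGDM schedule in Theorem 5 each differ from those of the given schedule by at most $2\eta L^2We^{\beta W}$.*

**Proof.** Run the given schedule and its perturbation on the same indices, and let $D_t=\max\{\|\tilde p_t-p_t\|,\|\tilde w_t-w_t\|\}$. Then $\|\tilde p_{t+1}-p_{t+1}\|\le(1+\beta c_t)D_t$, and
$$\tilde w_{t+1}-w_{t+1}=(1-\tilde\rho_t)(\tilde w_t-w_t)+\tilde\rho_t(\tilde p_{t+1}-p_{t+1})+(\tilde\rho_t-\rho_t)(p_{t+1}-w_t).$$
Hence $D_{t+1}\le(1+\beta c_t)D_t+\eta\|w_{t+1}-w_t\|$. Unrolling (2.1) gives $\sum_t\|w_{t+1}-w_t\|\le LW$, so $D_T\le\eta LWe^{\beta W}$. The losses of the two outputs thus differ by at most $\eta L^2We^{\beta W}$, for every dataset and every test example. $\blacksquare$

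For SGDEM with $\alpha\le1$ and $\mu_d\le0.99$, we have $m\le100$ and $W\le100T$. SGDM therefore matches its true risk to within $0.01$ in $e^{O(T)}$ steps, with a constant depending only on $L$ and $\beta$. Together with Theorem 2, this shows that the worst-case number of steps is $e^{\Theta(T)}$.

Theorem 5 also shows that an exponential separation must rely on fine details of the dynamics. Suppose that a guarantee holds for all $\eta$-perturbations of SGDEM, for some fixed $\eta$. Then SGDM achieves it in
$$O\Big(T\min\Big\{t_d,\frac1{1-\mu_d}\Big\}\Big)=O(T^2)\tag{3.9}$$
steps. The next section shows that the order $T^2$ is attained.

## 4 Strongly Convex Loss

We now turn to an unconstrained quadratic with additive noise, and to a one-sided convex version of it. Both losses are $1$-smooth, though not globally Lipschitz.

**Example 2.** Let $k$ be large, $n\ge k$ and $2^{-k}\le\epsilon\le k^{-40}$. Set
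$$J=2k^3,\qquad\lambda_j=\frac12+\frac j{2J}\quad(1\le j\le J),\qquad\gamma=k^{-4},\qquad\sigma^2=\frac{\epsilon k}8.$$
Let $z$ be a uniform sign. For $w=(x,y_1,\dots,y_J,u)$, define
$$\ell(w;z)=\frac{\lambda_0}2\,\psi(1-x)^2+\sum_{j=1}^J\frac{\lambda_j}2\big(J^{-1/2}-y_j\big)^2+\frac\gamma2\Big(u-\frac{\sigma z}\gamma\Big)^2.$$

- In the *quadratic version*, $\psi(s)=s$ and $\lambda_0=2-2\cos\frac\pi{2k+1}$.
- In the *one-sided version*, $\psi(s)=s_+$ and $\lambda_0=4/k^2$.

In both versions $k^{-2}\le\lambda_0\le4k^{-2}$, and the last term contributes $\gamma u^2/2$ to the excess risk.

**Theorem 7.** *The following hold for both versions of Example 2.*

*(a) SGDEM with $\alpha=1$, $\mu_d=1$ and $t_d=k$ has expected excess risk at most $\epsilon$ after $T=2k$ steps.*

*(b) Suppose that SGDM, with $\mu$ and $(\alpha_t)$ independent of the dataset and the indices, has expected excess risk at most $10\epsilon$ after $N$ steps. Then $N\ge ck\log(1/\epsilon)$. If $\mu=0$, then $N\ge ck\log^2(1/\epsilon)$.*

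*In the one-sided version, moreover:*

*(c) The guarantee in (a) holds for every $\eta_0$-perturbation, where $\eta_0>0$ is an absolute constant.*

*(d) Some SGDM schedule has expected excess risk at most $\epsilon$ after $O(k\log(1/\epsilon))$ steps.*

*Proof sketch.* The noise in $u$ forces $\sum_tc_t^2=O(k^3)$. Under this constraint, $x$ approaches its optimum slowly unless the memory is of order $k$. With that much memory, no step-size schedule can shrink the errors in all the $y_j$ faster than $e^{-O(N/k)}$, up to polynomial factors. SGDEM uses a long memory for $x$ and then discards it for the $y_j$. The full proof is in Appendices A and B.

At $\epsilon=2^{-k}$, SGDM needs $\Omega(T^2)$ steps and SGD needs $\Omega(T^3)$. By (c), the order $T^2$ in (3.9) cannot be improved, even for convex losses.

## 5 Conclusions and Future Work

We have shown that early momentum can outperform every tuning of SGD and SGDM, and that its advantage lies entirely in the number of iterations. Matching $T$ steps of SGDEM takes $e^{\Theta(T)}$ steps of SGDM in the worst case. For guarantees that survive a fixed relative perturbation of the rates, the worst case is $\Theta(T^2)$.

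These are worst-case results with large constants, and they do not show that the same mechanisms operate in neural networks. They also count every iteration, including those with step-size zero.

Two questions remain open. The first is whether $\log(1/\epsilon)$ is the largest possible speed-up on noisy quadratics. The second is how large the advantage becomes if the baselines must use nonincreasing step-sizes, in which case Theorem 5 is no longer available.

## Appendix

**Content of the appendix.** Appendix A proves one lemma for each part of Example 2. Appendix B combines them to prove Theorem 7.

## A Three Lemmas on One-Dimensional Dynamics

In any recursion of the form (2.2) with fixed weights and rates, the coordinate $u$ is linear in the noise. We may therefore write $u_N=\sigma\sum_sa_sz_{i_s}$ with deterministic $a_s$. Since $\mathbb E\,z_{i_s}z_{i_t}=1/n$ for $s\ne t$,
$$\frac\gamma2\,\mathbb Eu_N^2=\frac\epsilon{16k^3}\Big[\Big(1-\frac1n\Big)\sum_sa_s^2+\frac1n\Big(\sum_sa_s\Big)^2\Big].\tag{A.1}$$

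**Lemma 8.** *If $\gamma\sum_{t>s}c_t\le1/3$, then $|a_s|\le3c_s/2$. If also $\rho_{N-1}=1$, then $a_s\ge c_s/2$.*

**Proof.** The response to a unit input at time $s$ has $p_{s+1}=c_s$, and $p_{t+1}=p_t-\gamma c_tu_t$ for $t>s$. Each $u_t$ is a convex combination of $p_0,\dots,p_t$. Hence $P=\max_t|p_t|$ satisfies $P\le c_s+P/3$, which proves the first claim. If $\rho_{N-1}=1$, then $a_s=p_N\ge c_s-P/3\ge c_s/2$. $\blacksquare$

**Lemma 9.** *Let $m=\max_tM_t$, and suppose that $\lambda_0\big(2m\sum_tc_t^2\big)^{1/2}\le1/2$. Then in both versions,*
$$1-x_N\ge\exp\Big(-2\lambda_0\sum_tc_t\Big).$$

**Proof.** For the coordinate $x$, write $e_t=1-x_t$ and $\pi_t=1-p_t$. While $e_t>0$ the two versions have the same form, and we define $b_t$ by $\pi_{t+1}=(1-b_t)e_t$. Then $b_0=\lambda_0c_0$, and (2.2) gives
$$e_{t+1}=(1-\rho_tb_t)e_t,\qquad b_{t+1}=\frac{(1-\rho_t)b_t}{1-\rho_tb_t}+\lambda_0c_{t+1}.$$
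If $0\le b_t\le1/2$, then $e_{t+1}>0$ and the fraction is at most $(1-\rho_t/2)b_t$. Induction and the Cauchy–Schwarz inequality show that
$$0\le b_t\le\lambda_0\sum_{s\le t}c_s\Big(1-\frac1{2m}\Big)^{t-s}\le\frac12\qquad\text{for all }t.$$
It follows that $\pi_t/\pi_{t+1}=1+\lambda_0c_t/(1-b_t)\le e^{2\lambda_0c_t}$. Multiplying over $t$ and using $e_N=\pi_N$ completes the proof. $\blacksquare$

**Lemma 10.** *Let $\mu\in(0,1]$ and $\alpha_t\ge0$. Define polynomials in $\lambda$ by $e_{-1}=e_0=1$ and*
$$e_{t+1}=e_t+\mu(e_t-e_{t-1})-\lambda\alpha_te_t.$$
*If $1\le N<J$, then $|e_N(\lambda_j)|\ge\mu^{N/2}/(5JN^{3/2})$ for some $j\in\{1,\dots,J\}$.*

**Proof.** If $e_N$ is constant then it equals one, so assume that it is not. Put $s_t=\mu^{-t}(e_{t+1}-e_t)$ and $A_t=\mu^{-t}\alpha_t$. Then $s_{-1}=0$ and $s_t-s_{t-1}=-\lambda A_te_t$. At any complex root $\lambda$ of $e_N$, summation by parts gives
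$$\lambda\sum_{t<N}A_t|e_t|^2=\sum_{t<N}\mu^t|s_t|^2=:Q.$$
There $\sum_{t<N}\mu^ts_t=-1$, so $Q\ge1/N$ by Cauchy–Schwarz. In particular, every root is real and positive.

Let primes denote derivatives in $\lambda$. The recursions give
$$e_{t+1}s_t'-e_{t+1}'s_t=e_ts_t'-e_t's_t=e_ts_{t-1}'-e_t's_{t-1}-A_te_t^2.$$
Summing over $t$ at a root yields $\lambda e_N'(\lambda)s_{N-1}=Q$. Since $Q\ge\mu^{N-1}s_{N-1}^2$, we obtain
$$\lambda|e_N'(\lambda)|\ge\mu^{(N-1)/2}\sqrt Q\ge\mu^{N/2}/\sqrt N.$$
All roots are therefore simple.

There are at most $N<J$ roots, so some $\lambda_j$ is at distance at least $1/(4J)$ from all of them. By partial fractions,
$$\frac1{|e_N(\lambda_j)|}\le\sum_{\lambda:\,e_N(\lambda)=0}\frac1{|e_N'(\lambda)|\,|\lambda_j-\lambda|}\le\frac{\sqrt N}{\mu^{N/2}}\sum_{\lambda:\,e_N(\lambda)=0}\frac\lambda{|\lambda_j-\lambda|}\le\frac{N^{3/2}(1+4J)}{\mu^{N/2}}.\qquad\blacksquare$$

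## B Proof of Theorem 7

**Parts (a) and (c).** For $t<k$, SGDEM has $c_t=k-t$ and $\rho_t=1/(k-t)$. Afterwards $c_t=\rho_t=1$. We consider an $\eta$-perturbation with $\eta\le\eta_0$, which includes SGDEM itself.

*The coordinate $u$.* We have $\sum_tc_t\le k^2$, $\sum_tc_t^2\le k^3$ and $T/n\le2$. By Lemma 8 and Cauchy–Schwarz, (A.1) is at most $27\epsilon/64$.

*The coordinates $y_j$.* By (2.3), the perturbation is a run of (2.1) with
$$\tilde\alpha_t=\tilde\rho_tc_t,\qquad\tilde\mu_t=\tilde\rho_t/\tilde\rho_{t-1}-\tilde\rho_t\quad(t\ge1).$$
Since $\rho_t/\rho_{t-1}\le2$, these are within $O(\eta)$ of the SGDEM parameters. The pair of consecutive errors in $y_j$ is thus multiplied at each step by a matrix within $O(\eta)$ of
$$\begin{pmatrix}2-\lambda_j&-1\\1&0\end{pmatrix}\quad(t<k),\qquad\begin{pmatrix}1-\lambda_j&0\\1&0\end{pmatrix}\quad(t\ge k).$$
The first matrix preserves the form $a^2-(2-\lambda_j)ab+b^2$, which is positive definite uniformly in $j$. The second contracts the norm $\max\{|a|,|b|/2\}$ by a factor $1/2$. For small $\eta_0$, the error therefore shrinks by a factor of at most
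$$C(1+C\eta)^k(1/2+C\eta)^k\le C(2/3)^k.$$
Together these coordinates contribute $O((4/9)^k)=o(\epsilon)$.

*The coordinate $x$.* In the quadratic version, let $\theta=\pi/(2k+1)$. The unperturbed run has
$$1-x_t=\frac{\cos((t+1/2)\theta)}{\cos(\theta/2)}\qquad(t\le k).$$
Hence $x_k=1$, and $x$ stays there.

In the one-sided version, use $e_t$ and $\pi_t$ as in Lemma 9. The sequence $\pi_t$ is nonincreasing, and $e_t\le1$. If $\pi_k\ge0$, then $e_t\ge\prod_{s<t}(1-\rho_s)=(k-t)/k$ for $t\le k$. This would give
$$\pi_k\le1-\frac4{k^3}\sum_{t<k}(k-t)^2<0,\tag{B.1}$$
a contradiction. Thus $\pi_k<0$, and $(e_{t+1})_+\le\eta\,(e_t)_+$ for $t\ge k$. The contribution of $x$ is at most $\eta^{2k}=o(\epsilon)$.

Adding the three contributions proves (a) and (c).

**Part (b).** We may assume that $N\le k^3$, since $\log(1/\epsilon)\le k$. By (A.1), $\sum_sa_s^2\le320k^3$. Let $s_0\ge0$ be the smallest index with $\gamma\sum_{t>s_0}c_t\le1/3$. Lemma 8 gives
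$$\sum_{t\ge s_0}c_t^2\le1280k^3.\tag{B.2}$$
If $s_0>0$, then $\sum_{t\ge s_0}c_t>k^4/3$, and the left side of (B.2) exceeds $k^5/9$. Hence $s_0=0$ for large $k$.

Suppose first that $M_0\le10^{-6}k$, which includes SGD. By (B.2), Lemma 9 applies. Since $\sum_tc_t\le(1280Nk^3)^{1/2}$, it gives
$$e^{-C\sqrt{N/k}}\le\psi(1-x_N)^2\le20k^2\epsilon\le\sqrt\epsilon.$$
Therefore $N\ge ck\log^2(1/\epsilon)$.

Otherwise $1-\mu\le1/M_0\le10^6/k$, so $\log(1/\mu)\le C/k$. The error in $y_j$ is $J^{-1/2}e_N(\lambda_j)$. By Lemma 10, one of these coordinates contributes at least
$$\frac{\mu^N}{100J^3N^3}\ge\frac{\mu^N}{800k^{18}}$$
to the excess risk. Hence $\mu^N\le8000k^{18}\epsilon\le\sqrt\epsilon$, which gives $N\ge ck\log(1/\epsilon)$.

**Part (d).** Take $\mu=1-1/k$, with $\alpha_t=1$ for $t<k$ and $\alpha_t=k^{-3/2}$ afterwards. Let $N=\lceil C_1k\log(1/\epsilon)\rceil=O(k^2)$ for a large constant $C_1$. In the form (3.8) the rate is $1/k$, and the weights are first $k$ and then $k^{-1/2}$.

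We have $\sum_tc_t=(1+o(1))k^2$ and $\sum_tc_t^2=(1+o(1))k^3$. By Lemma 8, (A.1) is at most $\epsilon/2$.

During the first $k$ steps, the rates are no larger and the weights no smaller than those used for (B.1). Thus $\pi_k<0$ again, and $(1-x_N)_+\le\mu^{N-k}$.

In each of the two phases, $(1-\sqrt\mu)^2<\alpha_t\lambda_j<(1+\sqrt\mu)^2$. The update matrix for $y_j$ therefore has bounded entries and eigenvalues of modulus $\sqrt\mu$. By the Schur decomposition, its $t$-th power has norm $O((t+1)\mu^{t/2})$.

The coordinates $x$ and $y_j$ thus contribute $O(k^2N^2\mu^N)$ in total, which is at most $\epsilon/2$ for large $C_1$. $\blacksquare$
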